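# The effective number of directions of extremes and the number of exceedances needed in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many methods for high-dimensional extremes presuppose that extremes occur in few directions. We show that an approximate form of this premise is both sufficient and necessary for the homogeneous rank-based estimator of the stable tail dependence function. Let $s_\varepsilon$ be the least number of extreme directions, in the sense of sparse regular variation, of a model that matches this function up to relative error $\varepsilon$. Consider $n$ i.i.d. observations in dimension $d$ with continuous margins, and $k$ exceedances such that $\log(nd)=k^{o(1)}$ and the uniform relative bias vanishes. For any fixed $c>0$, the estimator is uniformly consistent in relative error if $s_\varepsilon=O(k^{1-c})$ for every $\varepsilon>0$. It is inconsistent if $s_\varepsilon\ge k^{1+c}$ for some $\varepsilon>0$. No condition is imposed on the spectral measure. We also construct an information criterion that selects the threshold and the number of directions. It satisfies a finite-sample oracle inequality and, under a polynomial bias bound, attains the minimax rate for $4\le s\le\min(d,n)$ directions up to a logarithmic factor.

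## 1. Introduction

The extremal dependence of a random vector $X\in\mathbb R^d$ with continuous margins $F_1,\dots,F_d$ is described by its stable tail dependence function. With $U_j:=1-F_j(X_j)$, this is
$$
\ell(x):=\lim_{v\downarrow0}\frac{Q(vx)}{v},\qquad Q(x):=\mathbb P(U_j\le x_j\text{ for some }j),\qquad x\in\mathbb R^d_+. \tag{1.1}
$$
It gives the probability that at least one component exceeds its own high level, and it determines the spectral measure. It has to be estimated from a small number $k$ of exceedances, which may be far below $d$.

A common response is to search for a few groups of components that are large together, the *extreme directions* (Goix, Sabourin and Clémençon, 2017; Simpson, Wadsworth and Tawn, 2020; Engelke and Ivanovs, 2021). Meyer and Wintenberger (2021, 2023) define them through sparse regular variation and select their number $s^*$ by an AIC. Butsch and Fasen-Hartmann (2024), the starting point of this paper, prove that this AIC is inconsistent and derive consistent alternatives. They work in fixed dimension and assume that the spurious directions have asymptotically equal probabilities. Butsch and Fasen-Hartmann (2026) let $d$ grow while the set of extreme directions stays fixed.

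This leaves open how much the number of directions says about the difficulty of the estimation problem. In many standard models all $2^d-1$ directions are extreme. Some of these models can be estimated from very few exceedances and others cannot (Section 5).

In this paper we answer the question for the *effective* number $s_\varepsilon$, the least number of extreme directions that reproduces $\ell$ up to relative error $\varepsilon$. Let $\hat\ell_k$ be the homogeneous version of the usual rank-based estimator, computed from an i.i.d. sample. There are three main results.

1. **Few directions are sufficient** (Theorem 3.1). Up to a constant factor, the bias and a term $\sqrt{s\log(nd)/k}$, the estimator $\hat\ell_k$ is as accurate as the best model with $s$ directions. This holds for all $s$ simultaneously.
2. **Few directions are necessary** (Theorem 3.2). If $\hat\ell_k$ is consistent, then $\ell$ can be approximated with $k^{1+o(1)}\log d$ directions. The factor $k^{o(1)}$ cannot be replaced by a power of $\log(nd)$ (Proposition 3.4).
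3. **The sample reveals the number** (Theorem 4.3). An information criterion chooses $k$ and $s$ as well as an oracle does, up to a constant factor in the error bound. It also yields an estimator of $s_\varepsilon$.

When $\log(nd)=k^{o(1)}$ and the bias vanishes, the first two results give a phase transition at $k=s_\varepsilon^{1+o(1)}$ for every sequence of tails (Corollary 3.3).

The closest statistical results concern the empirical stable tail dependence function. Drees and Huang (1998) found the optimal rate for $d=2$. Goix, Sabourin and Clémençon (2015, Theorem 6) bound the absolute error on a fixed cube by $Cd\sqrt{\log(d)/k}$ plus bias. Bücher, Choi, Effertz and Volgushev (2026) obtain linearizations uniformly over large collections of margins. Our results concern the full $d$-variate function in relative error, and give conditions in both directions for each individual tail.

Theorem 3.2 is a sparsification theorem. Jambulapati, Lee, Liu and Sidford (2023) approximate any sum of seminorms with nearly $d$ terms, and Reis and Rothvoss (2026) obtain linear size for $\ell_1$-sums. For set systems, Brakensiek and Guruswami (2025) replace $d$ by an exact combinatorial parameter, the non-redundancy; see also Lovett, Meka and Wang (2026). That parameter can be maximal for tails whose effective number is tiny, so we need an approximate one. From Brakensiek and Guruswami, who build on Gilmer (2022), we borrow the idea of combining unions of independent copies with the minimax theorem. The greedy argument in Lemma A.1 follows ideas of Kleitman and Winston (1982) and Gupta, Hardt, Roth and Ullman (2013). The threshold rule adapts the method of Goldenshluger and Lepski (2011).

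**Structure of the paper.** Section 2 introduces the effective number and the estimator. Section 3 relates the number of directions to the number of exceedances, and Section 4 develops the information criterion. Section 5 gives examples and Section 6 concludes. All proofs are in the appendix.

**Notation.** Throughout, $n,d\ge2$, and $C,c$ are positive absolute constants that may change from line to line. Inequalities and maxima $x\vee y$ of vectors are componentwise. For $B\subseteq\{1,\dots,d\}$, the vector $x_B\in\mathbb R^d_+$ equals $x$ on $B$ and zero elsewhere. We write $\mathbf 1$ for the vector of ones, $e_j$ for the unit vectors and $\mathbb S$ for the unit simplex. A maximum over the empty set is zero.

## 2. Preliminaries

### 2.1. Tail functions and extreme directions

A *tail function* is a function of the form
$$
\ell_H(x)=\int_{\mathbb S} f_x(w)\,H(dw),\qquad f_x(w):=\max_j x_jw_j,
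$$
where $H$ is a finite nonzero measure on $\mathbb S$. Tail functions are nondecreasing, homogeneous and subadditive. The limit (1.1) exists if and only if $(1/U_j)_{j\le d}$ is regularly varying. In that case $\ell=\ell_H$, where $H$ is $d$ times the spectral measure (Resnick, 2007). Moreover $\ell(e_j)=1$, so $\|x\|_\infty\le\ell(x)\le\|x\|_1$.

Let $\pi$ be the Euclidean projection onto $\mathbb S$. Let $\Theta\sim H/H(\mathbb S)$ and let $Y$ be an independent Pareto(1) variable. Following Meyer and Wintenberger (2021), a nonempty set $\beta\subseteq\{1,\dots,d\}$ is an *extreme direction* of $H$ if $\pi(Y\Theta)$ has support $\beta$ with positive probability.

We denote by $s^*$ the number of extreme directions of the true tail. We denote by $\mathcal M_s$ the set of tail functions $\ell_H$ for which $H$ has at most $s$ extreme directions. The measures in $\mathcal M_s$ need not be discrete, and $\ell_H(e_j)=1$ is not required.

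### 2.2. The effective number of directions

For $f,h:\mathbb R_+^d\to\mathbb R_+$, the *relative error* $D(f,h)$ is the smallest $\sigma\in[0,1]$ such that
$$
(1-\sigma)f\le h\quad\text{and}\quad(1-\sigma)h\le f\qquad\text{on }\mathbb R^d_+ .
$$
It is a metric. It controls the relative error of all the exceedance probabilities in (1.1) at once.

**Definition 2.1.** Let $a_s(f):=\inf_{h\in\mathcal M_s}D(f,h)$. The *effective number of directions* of $\ell$ at accuracy $\varepsilon\ge0$ is
$$
s_\varepsilon=s_\varepsilon(\ell):=\min\{s\ge1:\ a_s(\ell)\le\varepsilon\}.
$$

Our proofs pass through a second quantity, which counts components instead of directions.

**Definition 2.2.** The *deficiency* $\delta_s(f)$ is the smallest $\delta\in[0,1]$ such that
$$
\max_{|B|\le s}f(x_B)\ge(1-\delta)f(x)\qquad\text{for all }x\in\mathbb R^d_+ .
$$

### 2.3. Statistical inference for the tail function

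The following assumption is in force whenever a sample is involved.

**Assumption A.** The observations $X_1,\dots,X_n$ are i.i.d. copies of $X$. The margins of $X$ are continuous and unknown, and the limit (1.1) exists.

Let $R_{ij}$ be the rank of $X_{ij}$ within component $j$, counted from the top, and put
$$
N(x):=\#\{i: R_{ij}\le x_j\text{ for some }j\}.
$$
The empirical stable tail dependence function is $N(kx)/k$. We use its homogeneous version
$$
\hat\ell_k(x):=k\times\Big(\text{the $k$-th largest of }\max_j x_j/R_{ij},\ i=1,\dots,n\Big),\qquad 1\le k\le n .
$$
It is nondecreasing in $x$, and for $t>0$
$$
\hat\ell_k(x)\ge t\iff N(kx/t)\ge k. \tag{2.1}
$$
Thus each value $\hat\ell_k(x)$ is based on $k$ exceedances. The bias is measured by the nondecreasing function
$$
b(v):=\sup\big\{|Q(x)/\ell(x)-1|:\ 0<\ell(x)\le v\big\}.
$$

**Lemma 2.3.**

(a) A set $\beta$ is an extreme direction of $H$ if and only if $H(\min_{j\in\beta}w_j>\max_{j\notin\beta}w_j)>0$. Moreover, $s_0=s^*$.

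(b) We have $\delta_s(f)\le2a_s(f)$ for every $f$, and $\delta_k(\ell)\le2D(\hat\ell_k,\ell)$ for every sample.

(c) For a fixed distribution, $b(v)\to0$ as $v\downarrow 0$. For every extreme value copula in every dimension, $b(v)\le v/2$ for $v<1$.

The characterization in (a) also follows from Meyer and Wintenberger (2021, Proposition 2).

## 3. The number of directions and the number of exceedances

### 3.1. Few directions are sufficient

Define
$$
p_{k,s}:=\sqrt{s\log(nd)/k},\qquad b_k:=b(2k/n),\qquad C_0:=1300 .
$$

**Theorem 3.1.** Suppose Assumption A holds. With probability at least $1-1/n$, simultaneously for all $1\le k\le n$ and $s\ge1$,
$$
D(\hat\ell_k,\ell)\le16\min\big\{\delta_s(\ell),\,a_s(\ell),\,a_s(\hat\ell_k)\big\}+C_0\,(p_{k,s}+b_k).
$$

For $s=s^*$ the error is of order $\sqrt{s^*\log(nd)/k}+b_k$, however the mass is distributed within the directions.

Any estimator with at most $s$ directions has error at least $a_s(\ell)$. So, apart from the bias, a model with $s\ll k/\log(nd)$ directions can improve on $\hat\ell_k$ only by a constant factor and a vanishing term.

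The third entry of the minimum depends only on the data. It shows that a tail is approximately sparse whenever its sample is.

### 3.2. Few directions are necessary

**Theorem 3.2.** Let $\ell$ be a stable tail dependence function, let $g,L\ge1$ be integers and let $\sigma\in(0,1)$. If $\delta_g(\ell)\le\sigma$, then there is a discrete measure $H'$ such that
$$
D(\ell,\ell_{H'})\le CL^2\sigma
$$
and such that both the number of atoms and the number of extreme directions of $H'$ are at most
$$
C\,\sigma^{-9}\,g^{1+3/L}\log d .
$$
In particular, the conclusion holds with $g=k$ if $D(\hat\ell_k,\ell)\le\sigma/2$ for at least one sample.

The estimator itself does not provide such a measure. It is not a tail function, and the $k$ observations that it uses change with $x$.

### 3.3. The phase transition

Now let the distribution depend on $n$, with dimension $d_n$, stable tail dependence function $\ell_n$ and bias function $b^{(n)}$.

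**Corollary 3.3.** Suppose Assumption A holds for every $n$. Let $k_n\le n$ satisfy $k_n\to\infty$ and $\log(nd_n)=k_n^{o(1)}$. Put
$$
\gamma:=\sup_{\varepsilon>0}\ \limsup_{n\to\infty}\frac{\log s_\varepsilon(\ell_n)}{\log k_n}.
$$

(a) If $\gamma<1$ and $b^{(n)}(2k_n/n)\to0$, then $D(\hat\ell_{k_n},\ell_n)\to0$ in probability.

(b) If $\gamma>1$, then there is $\eta>0$ such that, for infinitely many $n$, every sample satisfies $D(\hat\ell_{k_n},\ell_n)\ge\eta$.

The critical window $\gamma=1$ cannot be narrowed to polylogarithmic factors.

**Proposition 3.4.** There are a constant $c>0$, integers $k_L\to\infty$ and extreme value copulas with stable tail dependence functions $\ell_L$ in dimensions $d_L\le k_L^2$ with the following property. For samples of size $k_L^2$, we have $D(\hat\ell_{k_L},\ell_L)\to0$ in probability as $L\to\infty$, although for all large $L$
$$
s_c(\ell_L)\ge k_L\exp\big(c\sqrt{\log k_L}\big).
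$$

## 4. Relative error information criterion

### 4.1. The criterion for the number of directions $s$

Theorem 3.1 suggests balancing the error of the best fitted model against $p_{k,s}$.

**Definition 4.1.** For fixed $k$, the *relative error information criterion* is
$$
\mathrm{REIC}_k(s):=a_s(\hat\ell_k)+p_{k,s},\qquad s=1,\dots,2^d-1 .
$$
We denote a minimizer by $\hat s_k$ and the minimum by $\hat r_k$.

The minimum is a data-based error bound. On the event of Theorem 3.1, for all $k$,
$$
D(\hat\ell_k,\ell)\le C_0(\hat r_k+b_k). \tag{4.1}
$$

### 4.2. The criterion for the threshold $k$

**Definition 4.2.** The criterion for the threshold is
$$
\mathrm{REIC}(k):=\hat r_k+\max_{k'\le k}\big(D(\hat\ell_{k'},\hat\ell_k)-C_0\hat r_{k'}\big)_+,\qquad k=1,\dots,n .
$$
Let $\hat k$ be a minimizer and let $\hat s:=\hat s_{\hat k}$. The *selected model* is any $\tilde\ell\in\mathcal M_{\hat s}$ with $D(\tilde\ell,\hat\ell_{\hat k})\le\hat r_{\hat k}$. The effective number is estimated by
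$$
\hat s(\varepsilon):=\min\{s\ge1:\ a_s(\hat\ell_{\hat k})\le\varepsilon\}.
$$

**Theorem 4.3.** Suppose Assumption A holds. There is an absolute constant $C$ such that, with
$$
\Delta_n:=C\min_{k,s}\big\{a_s(\ell)+p_{k,s}+b_k\big\},
$$
the following hold with probability at least $1-1/n$.

(a) $D(\tilde\ell,\ell)\le\Delta_n$ and $p_{\hat k,\hat s}\le\Delta_n$.

(b) $s_{\varepsilon+\Delta_n}\le\hat s(\varepsilon)\le s_{\varepsilon-\Delta_n}$ for all $\varepsilon\ge\Delta_n$.

**Remark 4.4.** Part (b) includes exact recovery. Fix a distribution with $b(v)=O(v^\rho)$ for some unknown $\rho>0$. Then $\Delta_n$ decays polynomially, and $s_\varepsilon=s^*$ for small $\varepsilon$ by Lemma 2.3(a). Hence, for large $n$, we have $\hat s(1/\log n)=s^*$ with probability at least $1-1/n$. The spurious directions may have probabilities of different orders.

Let $\mathcal P(d,s,\rho)$ be the set of distributions on $\mathbb R^d$ that satisfy Assumption A, have $s^*\le s$, and satisfy $b(v)\le v^\rho$ for $v\le1/2$.

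**Proposition 4.5.** Let $\rho>0$ and $4\le s\le\min(d,n)$. Then
$$
c\Big(\frac sn\Big)^{\frac{\rho}{2\rho+1}}\le\inf_{\check\ell}\sup_{\mathcal P(d,s,\rho)}\mathbb E\,D(\check\ell,\ell)\le\sup_{\mathcal P(d,s,\rho)}\mathbb E\,D(\tilde\ell,\ell)\le C\Big(\frac{s\log(nd)}n\Big)^{\frac{\rho}{2\rho+1}},
$$
where the infimum runs over all estimators.

The selected model attains this rate without knowing $s$ or $\rho$.

## 5. Examples

### 5.1. Logistic model

Let $\ell(x)=\|x\|_r$ with $1<r<\infty$. The spectral measure charges a single face of the simplex, its interior. Taking $x=\mathbf 1$ gives $\delta_s(\ell)\ge1-(s/d)^{1/r}$.

By Lemma 2.3(b), $s_\varepsilon\ge(1-2\varepsilon)^rd$ for $\varepsilon<1/2$, and $\hat\ell_k$ is inconsistent if $k=o(d)$ with $r$ fixed. Theorem 3.1 would therefore be false if directions were replaced by faces charged by the spectral measure. The count provided by sparse regular variation is essential.

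### 5.2. Random subsets

Let $\ell(x)=\mathbb E\max_jx_jW_j$ with $W_j$ i.i.d. uniform on $\{0,2\}$. Here $s^*=2^d-1$.

Keeping the $g$ largest entries of $x$ shows that $\delta_g(\ell)\le2^{1-g}$. Hence $s_\varepsilon\le C(\varepsilon)\log d$ by Theorem 3.2. By Theorem 3.1, $\hat\ell_k$ is consistent as soon as $k/\log(nd)\to\infty$ and $b_k\to0$.

If $2^s<d$, then in any $h\in\mathcal M_s$ two components $i,j$ belong to the same directions. Lemma 2.3(a) then gives $h(e_i+e_j)=h(e_i)$, whereas $\ell(e_i+e_j)=3/2$. So $s_\varepsilon\ge\log_2d$ for $\varepsilon\le1/6$, and the factor $\log d$ in Theorem 3.2 is needed.

### 5.3. Spatial extremes

Let $\ell(x)=\mathbb E\max_jx_jW(t_j)$, where $W\ge0$ is a continuous process on a compact metric space with $\mathbb EW(t)=1$ and $\mathbb E\sup W<\infty$.

Replace $W$ by its infimum on each cell of a finite partition. If the partition is fine enough, dominated convergence shows that $\ell(x)$ changes by at most $\varepsilon\|x\|_\infty$. All directions of the new model are unions of cells. Hence $s_\varepsilon$ is bounded uniformly over the number and location of the stations $t_j$.

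## 6. Conclusion

For the estimator $\hat\ell_k$, the required number of exceedances is the effective number of directions, up to subpolynomial factors and powers of $\log(nd)$, provided the bias vanishes. The effective number and the threshold can both be chosen from the data.

Three limitations remain. The converse for an individual tail concerns $\hat\ell_k$, while the lower bound for all estimators is a minimax bound. In growing dimension, a vanishing bias is an assumption, although it holds for all extreme value copulas when $k=o(n)$. Finally, the constants are not tuned for practice, and we give no efficient algorithm for computing the criterion.

## Appendix A. Proofs

We use five standard tools. In (T2) and (T3), $W_1,\dots,W_M$ are i.i.d. and the $\epsilon_i$ are independent random signs.

**(T1) Bernstein's inequality.** A binomial variable with mean $m$ differs from $m$ by more than $\sqrt{2mt}+t$ with probability at most $2e^{-t}$.

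**(T2) Maximal inequality** (van der Vaart, 1998, Lemma 19.33). For $J$ functions with $|f|\le V$ and $\mathbb Ef^2\le V$,
$$
\mathbb E\max_f\Big|\frac1M\sum_if(W_i)-\mathbb Ef\Big|\le C\Big(\sqrt{\frac{V\log(1+J)}M}+\frac{V\log(1+J)}M\Big).
$$

**(T3) Symmetrization and contraction** (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). If $\phi$ is 1-Lipschitz and $\phi(0)=0$, then
$$
\mathbb E\sup_f\Big|\sum_i\big(\phi(f(W_i))-\mathbb E\phi(f(W_i))\big)\Big|\le4\,\mathbb E\sup_f\Big|\sum_i\epsilon_if(W_i)\Big|.
$$

**(T4) Minimax theorem** (Fan, 1953). Let $\Phi$ be a compact convex subset of a Hausdorff topological vector space and let $\mathcal D$ be convex. If $F:\Phi\times\mathcal D\to\mathbb R$ is affine in each argument and continuous in the first, then $\min_\Phi\sup_{\mathcal D}F=\sup_{\mathcal D}\min_\Phi F$.

**(T5) Assouad's lemma** (Tsybakov, 2009, Theorem 2.12). Consider laws indexed by $\omega\in\{0,1\}^m$ whose Kullback–Leibler divergence is at most $1/2$ for neighboring indices. Then every estimator of $\omega$ has expected Hamming error at least $m/4$ for some $\omega$.

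### A.1. Proofs of Section 2

**Proof of Lemma 2.3.** (a) For $w\in\mathbb S$ and $y>1$, we have $\pi(yw)=y(w-t\mathbf 1)_+$, where $t$ solves $\sum_j(w_j-t)_+=1/y$. For $y=Y$, the variable $t$ has a positive density on $(0,\max_jw_j)$. The support of the projection equals $\beta$ exactly when $\max_{j\notin\beta}w_j\le t<\min_{j\in\beta}w_j$. This proves the first claim.

Thus $\beta$ is extreme if and only if
$$
\tau_\beta:=\int\Big(\min_{j\in\beta}w_j-\max_{j\notin\beta}w_j\Big)_+H(dw)>0 .
$$
Since $\ell_H(\mathbf 1_A)=\sum_{\beta\cap A\ne\emptyset}\tau_\beta$, Möbius inversion writes each $\tau_\beta$ as a fixed linear combination of the values $\ell_H(\mathbf 1_A)$. So every tail function sufficiently close to $\ell$ has all the extreme directions of $\ell$. Hence $a_s(\ell)>0$ for $s<s^*$, that is, $s_0=s^*$.

(b) Let $\ell_H\in\mathcal M_s$ and fix $x$. For each extreme direction $\beta$, choose an index $j(\beta)$ that maximizes $x_j$ over $\beta$. Let $B$ be the set of these indices.

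By (a), for $H$-almost every $w$ and every $j$ with $w_j>0$, the set $\beta=\{i:w_i\ge w_j\}$ is an extreme direction. For this $\beta$ we have $x_{j(\beta)}w_{j(\beta)}\ge x_jw_j$. Therefore $\ell_H(x_B)=\ell_H(x)$, so $\delta_s(\ell_H)=0$.

Similarly, $\delta_k(\hat\ell_k)=0$. It suffices to keep one maximizing component for each of the $k$ observations with the largest value of $\max_jx_j/R_{ij}$.

Finally, if $\delta_s(h)=0$, then $\max_{|B|\le s}f(x_B)\ge(1-D(f,h))^2f(x)$. Thus $\delta_s(f)\le2D(f,h)$, and both claims follow.

(c) The functions $x\mapsto Q(vx)/v$ are 1-Lipschitz for $\|\cdot\|_1$. So the convergence in (1.1) is uniform on the compact set $\{\ell=1\}$, which gives $b(v)\to0$.

For an extreme value copula, $Q(x)=1-\exp\{-\ell(-\log(\mathbf 1-x))\}$, with the logarithm taken componentwise. Let $l=\ell(x)\in(0,1)$. Since $x_j\le l$, we have $x_j\le-\log(1-x_j)\le-x_j\log(1-l)/l$. Hence $1-e^{-l}\le Q(x)\le l$. ∎

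### A.2. Proofs of Section 3

Both main theorems rely on the following lemma.

**Lemma A.1.** Let $\ell$ be a stable tail dependence function with $\delta_g(\ell)\le\sigma$, where $0<\sigma\le1/4$. Then $\ell(\mathbf 1)\le2g$. Moreover, there is a set of at most $(d/\sigma)^{4g}$ pairs $(y,z)$, called *brackets*, with the following properties. Each bracket satisfies
$$
y\le z,\qquad\ell(y)\le1,\qquad\ell(z)\le\ell(y)+4\sigma,
$$
and every $x$ with $\ell(x)\le1$ satisfies $y\le x\le z$ for some bracket.

**Proof.** For a suitable $B$ with $|B|\le g$ we have $(1-\sigma)\ell(\mathbf 1)\le\ell(\mathbf 1_B)\le g$. This is the first claim.

Let $G$ be the set of multiples of $\sigma/d$ in $[0,1]$. Given $x$ with $\ell(x)\le1$, round it down to $\bar x\in G^d$. Choose $B$ with $|B|\le g$ and $\ell(\bar x_B)\ge\ell(\bar x)-\sigma$. As long as adding some index to $B$ increases $\ell(\bar x_B)$ by more than $\sigma/g$, add it. This happens fewer than $g$ times. For the final $B$, put $y=\bar x_B$ and
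$$
y_j^*:=\max\{t\in G:\ \ell(y\vee te_j)\le\ell(y)+\sigma/g\},\qquad z:=y^*+(\sigma/d)\mathbf 1 .
$$
The stopping rule gives $\bar x\le y^*$, so $y\le x\le z$. Note that $z$ depends on $x$ only through $y$.

For any $B'$ with $|B'|\le g$ we have, pointwise,
$$
f_{y\vee y^*_{B'}}-f_y\le\sum_{j\in B'}\big(f_{y\vee y_j^*e_j}-f_y\big).
$$
Integration gives $\ell(y^*_{B'})\le\ell(y)+\sigma$. Applying $\delta_g(\ell)\le\sigma$ to the vector $y^*$ yields $(1-\sigma)\ell(y^*)\le\ell(y)+\sigma$. Hence
$$
\ell(z)-\ell(y)\le\frac{2\sigma}{1-\sigma}+\sigma\le4\sigma .
$$
The vector $y\in G^d$ has at most $2g$ nonzero entries. There are at most $(1+d^2/\sigma)^{2g}\le(d/\sigma)^{4g}$ such vectors. ∎

#### A.2.1. Proof of Theorem 3.1

Write $\Lambda=\log(nd)$. For given $(k,s)$, put $p=p_{k,s}$, $\delta=\delta_s(\ell)$ and $\eta=50(p+b_k)$. We shall prove that, with probability at least $1-1/n$, for all pairs with $\eta\le1/8$,
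$$
D(\hat\ell_k,\ell)\le4\delta+2\eta\qquad\text{and}\qquad\delta\le2\delta_s(\hat\ell_k)+6\eta. \tag{A.1}
$$
Together with Lemma 2.3(b), this gives the theorem for these pairs. For all other pairs the theorem is trivial, because $D\le1<26\eta$. Note that $\eta\le1/8$ forces $p\le1/400$ and $s\le k$.

**Step 1: ranks.** Given $U_{ij}$, the variable $R_{ij}-1$ is binomial with parameters $n-1$ and $U_{ij}$. Apply (T1) with $t=4\Lambda$, together with the bound $\sqrt{2mt}+t\le qm+2t/q$ for $q\in(0,1]$. Outside an event of probability at most $2(nd)^{-3}\le1/(2n)$, we obtain
$$
|R_{ij}-nU_{ij}|\le q\,nU_{ij}+9\Lambda/q\qquad\text{for all }i,j\text{ and all }q\in(0,1]. \tag{A.2}
$$

**Step 2: one vector.** Call $x\ne0$ *admissible* if the indicator $u$ of its support satisfies $\ell(u)\le3s$. We claim that for a fixed admissible $x$, on the event (A.2) and outside a further event of probability at most $4(nd)^{-20s}$,
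$$
(1-\eta)\ell(x)\le\hat\ell_k(x)\le\ell(x)/(1-\eta). \tag{A.3}
$$
By homogeneity, assume $\ell(x)=1$. Put $\kappa=9\Lambda/(kp)=9p/s$, so that $\ell(\kappa u)\le27p$. Define
$$
x'=\frac{(1-\eta)x+\kappa u}{1-p},\qquad x''=\frac{((1+\eta)x-\kappa u)_+}{1+p},
$$
and let $N^*(y):=\#\{i:nU_{ij}\le y_j\text{ for some }j\}$. By (A.2) with $q=p$,
$$
N(k(1-\eta)x)\le N^*(kx'),\qquad N(k(1+\eta)x)\ge N^*(kx'').
$$
Subadditivity gives $\ell(x')\le1-\eta+28p$ and $1+\eta-29p\le\ell(x'')\le2$.

For $y\in\{x',x''\}$, the count $N^*(ky)$ is binomial. Its mean $nQ(ky/n)$ is within $2kb_k$ of $k\ell(y)$ and is at most $4k$. Apply (T1) with $t=20s\Lambda=20kp^2$. Outside an event of probability at most $4(nd)^{-20s}$, both counts are within $13kp$ of their means. Since $\eta>42p+2b_k$, this gives $N^*(kx')<k\le N^*(kx'')$. Now (A.3) follows from (2.1).

**Step 3: a finite test set.** For each $(k,s)$, we apply Step 2 to the following deterministic admissible vectors.

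(i) The nonzero endpoints of the brackets of Lemma A.1 with $g=s$ and $\sigma=\delta+p$, provided $\delta+p\le1/4$. They are admissible because then $\ell(\mathbf 1)\le2s$.

(ii) All nonzero vectors in $\{0,1/(nd),\dots,1\}^d$ with at most $s$ nonzero entries.

(iii) One admissible vector $x^\circ$ with $\max_{|B|\le s}\ell(x^\circ_B)\le(1-\delta/2)\ell(x^\circ)$.

The vector in (iii) exists. If $\ell(\mathbf 1)\le2s$, take a vector at which the deficiency is attained. Otherwise, adding components one at a time produces a set $A$ with $2s<\ell(\mathbf 1_A)\le2s+1$, and we take $x^\circ=\mathbf 1_A$.

Since $p\ge1/n$, there are at most $4(nd)^{4s}$ test vectors. There are at most $n^2$ pairs $(k,s)$, so the further exceptional events have total probability at most $16n^2(nd)^{-16}\le1/(2n)$. Hence, with probability at least $1-1/n$, (A.3) holds for all test vectors and all pairs.

**Step 4: proof of (A.1).** The first inequality is trivial if $\sigma=\delta+p>1/4$. Otherwise, let $\ell(x)=1$ and let $(y,z)$ be a bracket of $x$. Monotonicity gives
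$$
(1-\eta)(1-4\sigma)\le\hat\ell_k(y)\le\hat\ell_k(x)\le\hat\ell_k(z)\le\frac{1+4\sigma}{1-\eta}.
$$
So $D(\hat\ell_k,\ell)\le\eta+4\sigma\le4\delta+2\eta$.

Next, let $x$ have at most $s$ nonzero entries and $\ell(x)=1$. Rounding $x$ up to the grid in (ii) increases $\ell$ by at most $1/n\le p$. Hence $\ell(x)\ge(1-2\eta)\hat\ell_k(x)$, and by homogeneity this holds for all vectors with at most $s$ nonzero entries. For a suitable $B$ with $|B|\le s$ we therefore have
$$
(1-\delta/2)\ell(x^\circ)\ge\ell(x_B^\circ)\ge(1-2\eta)\hat\ell_k(x^\circ_B)\ge(1-2\eta)\big(1-\delta_s(\hat\ell_k)\big)(1-\eta)\ell(x^\circ).
$$
This gives the second inequality in (A.1). ∎

#### A.2.2. Proof of Theorem 3.2

Since $D\le1$, we may assume that $L^2\sigma$ is below a small absolute constant. Write $\ell=\ell_H$ and $\theta=\ell(\mathbf 1)$. By Lemma A.1, $1\le\theta\le2g$.

Let $\mu_0$ be the image of the probability measure $\|w\|_\infty H(dw)/\theta$ under the map $w\mapsto\theta w/\|w\|_\infty$. Then
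$$
\ell(x)=\int f_x\,d\mu_0,\qquad f_x\le2g\,\ell(x)\quad\text{on the support of }\mu_0 .
$$
Put
$$
K=\lceil(2g/\sigma)^{1/L}\rceil,\qquad M=\lceil K^2\sigma^{-3}g\log(d/\sigma)\rceil .
$$
The main step replaces all but a fraction $1/K$ of a measure by $M$ atoms.

**Lemma A.2.** Let $\mu\le\mu_0$ be a measure with mass $m>0$. Then there are a measure $\nu$ on at most $M$ points of the support of $\mu_0$, and a measure $\mu'\le\mu$ with mass at most $m/K$, such that
$$
\Big|\int f_x\,d(\nu+\mu'-\mu)\Big|\le CL\sigma\,\ell(x)\qquad\text{for all }x .
$$

**Proof.** Let $T=K/m$, and let $\mathcal C$ be the convex hull of $\{f_x:\ell(x)\le1\}$. Draw $W_1,\dots,W_M$ independently from $\mu/m$, and let $\hat\mu$ put mass $m/M$ on each of them.

**Step 1: averages are expressed through maxima.** Put $t_0=0$, and for $j=1,\dots,L$ put $t_j=K^jT/\sigma$ and $\lambda_j=K^{j-1}$. Note that $t_L\ge2g$. Define
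$$
G_{j,x}:=\lambda_j^{-1}\big(\min(\lambda_jf_x,t_j)-\min(\lambda_jf_x,t_{j-1})\big).
$$
This is a nondecreasing 1-Lipschitz function of $f_x$ that vanishes at zero. It satisfies $0\le mG_{j,x}\le V:=K^2/\sigma$.

Write $f\in\mathcal C$ as $f=\mathbb Ef_\xi$, where $\xi$ is a random vector that takes finitely many values in $\{\ell\le1\}$. Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$, and set
$$
\xi^{(j)}=\lambda_j^{-1}(\xi_1\vee\dots\vee\xi_{\lambda_j}),\qquad r=\sum_{j=1}^L\mathbb E\,G_{j,\xi^{(j)}} .
$$
By subadditivity, $\ell(\xi^{(j)})\le1$.

Fix $w$ in the support of $\mu_0$, and let $q(u)=\mathbb P(f_\xi(w)>u)$. Since $f_{x\vee y}=\max(f_x,f_y)$,
$$
f(w)=\int_0^{t_L}q(u)\,du,\qquad r(w)=\sum_{j=1}^L\int_{t_{j-1}}^{t_j}\psi_{\lambda_j}(q(u))\,du,
$$
where $\psi_\lambda(q)=(1-(1-q)^\lambda)/\lambda$. The function $\psi_\lambda$ is increasing on $[0,1]$ and satisfies $q(1-\lambda q)\le\psi_\lambda(q)\le q$. In particular $r\le f$.

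For a lower bound, put $\tilde q=q\min(1,T/f(w))$. This function is nonincreasing with integral $\min(f(w),T)$, so $\tilde q(u)\le T/u$. For $j\ge2$ and $u\ge t_{j-1}$, this gives $\lambda_j\tilde q(u)\le\sigma$, and therefore $\psi_{\lambda_j}(q(u))\ge(1-\sigma)\tilde q(u)$. The same bound holds for $j=1$, because $\psi_1(q)=q$. Consequently,
$$
(1-\sigma)\min(f,T)\le\min(r,T)\le\min(f,T). \tag{A.4}
$$

**Step 2: uniform approximation of truncated averages.** For a bracket $(y,z)$ of $x$, we have $G_{j,y}\le G_{j,x}\le G_{j,z}$. Moreover,
$$
\int G_{j,y}\,d\mu\le1,\qquad\int(G_{j,z}-G_{j,y})\,d\mu\le\int(f_z-f_y)\,d\mu_0\le4\sigma .
$$
Also,
$$
\Big|\sum_i\epsilon_iG_{j,x}(W_i)\Big|\le\Big|\sum_i\epsilon_iG_{j,y}(W_i)\Big|+\sum_i(G_{j,z}-G_{j,y})(W_i).
$$
Apply (T2) to both terms, with $J\le(d/\sigma)^{4g}$. By the choice of $M$,
$$
\mathbb E\sup_{\ell(x)\le1}\Big|\frac mM\sum_i\epsilon_iG_{j,x}(W_i)\Big|\le C\sigma .
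$$
Each $r$ is a sum of $L$ convex combinations of such functions. Hence (T3) with $\phi=\min(\cdot,T)$ gives
$$
\mathbb E\sup_r\Big|\int\min(r,T)\,d(\hat\mu-\mu)\Big|\le CL\sigma .
$$
Fix a sample for which this supremum is at most $CL\sigma$. Combining this with (A.4) and $\int f\,d\mu\le1$, we obtain
$$
\Big|\int\min(f,T)\,d(\hat\mu-\mu)\Big|\le CL\sigma\qquad\text{for all }f\in\mathcal C. \tag{A.5}
$$

**Step 3: one truncation for all $x$.** Let
$$
\Phi=\Big\{\varphi\in L^\infty(\mu+\hat\mu):\ 0\le\varphi\le1,\ \int(1-\varphi)\,d\mu\le m/K\Big\}.
$$
This set is convex and weak-$*$ compact. Let $\mathcal D$ be the convex hull of $\{\pm f_x:\ell(x)\le1\}$.

Every $h\in\mathcal D$ can be written as $h=f^+-f^-$ with $f^\pm\in\mathcal C$ and $\int(f^++f^-)\,d\mu\le1$. Define
$$
\varphi_h=\frac{\min(f^+,T)-\min(f^-,T)}{f^+-f^-}
$$
where $h\neq0$, and $\varphi_h=1$ elsewhere. Then $0\le\varphi_h\le1$, and $\varphi_h=1$ outside the set $\{f^++f^->T\}$. By Markov's inequality, this set has $\mu$-measure at most $1/T=m/K$. Thus $\varphi_h\in\Phi$. Applying (A.5) to $f^+$ and to $f^-$ gives
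$$
\int\varphi_hh\,d(\hat\mu-\mu)\le CL\sigma .
$$
By (T4), a single $\varphi\in\Phi$ satisfies this bound for all $h\in\mathcal D$, and in particular for $h=\pm f_x$ with $\ell(x)\le1$. Take $\nu=\varphi\hat\mu$ and $\mu'=(1-\varphi)\mu$. Then $\nu+\mu'-\mu=\varphi(\hat\mu-\mu)$, and the lemma follows by homogeneity. ∎

We now complete the proof of the theorem. Apply Lemma A.2 to $\mu_0$, then to the remainder $\mu'$, and so on, $L$ times in total. Stop earlier if a remainder is zero. The last remainder has mass at most $K^{-L}\le\sigma/(2g)$, so it contributes at most $\sigma\ell(x)$ to the integral of $f_x$. Hence the sum $\nu$ of the discrete parts has at most $LM$ atoms and satisfies
$$
\Big|\int f_x\,d\nu-\ell(x)\Big|\le CL^2\sigma\,\ell(x).
$$
Taking $x=\mathbf 1$ shows that $\nu$ has mass at most 2.

Round every entry of every atom down to the set $\{0\}\cup\{\sigma(1+\sigma)^i:i\ge0\}$. This lowers $f_x$ by at most $\sigma f_x+\sigma\|x\|_\infty$, so it changes the integral by at most $4\sigma\ell(x)$. Rescale the rounded atoms to $\mathbb S$, adjust their weights accordingly, and call the resulting measure $H'$. Then $D(\ell,\ell_{H'})\le CL^2\sigma$.

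Each rounded atom has at most $C\sigma^{-1}\log(2g/\sigma)$ distinct positive entries. By Lemma 2.3(a), it creates at most that many extreme directions. We use
$$
K\le2(2g/\sigma)^{1/L},\qquad\log(2g/\sigma)\le L(2g/\sigma)^{1/L},\qquad L^2\le1/\sigma .
$$
The numbers of atoms and of directions are then at most
$$
CL^2\sigma^{-4}(2g/\sigma)^{3/L}g\log(d/\sigma)\le C\sigma^{-9}g^{1+3/L}\log d .
$$
The last assertion of the theorem follows from Lemma 2.3(b). ∎

#### A.2.3. Proof of Corollary 3.3

(a) Fix $\varepsilon>0$ and take $s=s_\varepsilon(\ell_n)$. Then $p_{k_n,s}\to0$. By Theorem 3.1, $D(\hat\ell_{k_n},\ell_n)\le16\varepsilon+o(1)$ with probability at least $1-1/n$.

(b) There are $\varepsilon>0$ and $L\in\mathbb N$ such that $s_\varepsilon(\ell_n)\ge k_n^{1+4/L}$ for infinitely many $n$. Choose $\sigma\in(0,1)$ with $CL^2\sigma\le\varepsilon$. If some sample satisfied $D(\hat\ell_{k_n},\ell_n)\le\sigma/2$, then Theorem 3.2 would give $s_\varepsilon(\ell_n)\le k_n^{1+3/L+o(1)}$. For large $n$ in this subsequence, that is impossible. ∎

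#### A.2.4. Proof of Proposition 3.4

Let $L\ge2$, $K=2^L$ and $g=K^L$. Consider the $K$-ary tree of depth $L$, which has $g$ leaves. Build a finite measure space $(\Omega,m)$ from the following disjoint pieces:

- for each leaf $w$, a point $o_w$ of mass 1;
- for each node $v$ of depth $i\in\{1,\dots,L\}$, a set $F_v$ of total mass $1/L$, made of $g_i=K^{L-i+1}$ points of equal mass.

There is one component for each set $E_j$ of the form $\{o_w\}$, $F_v$ or $\{o_w,p\}$. In the last case, $p\in F_v$ and $v$ lies on the path from the root to $w$. Thus $d\le5g^2$. Let
$$
\ell^\circ(x)=\int\max_jx_j\mathbb 1_{E_j}\,dm,
$$
and let $\ell_L$ be its version with components rescaled so that $\ell_L(e_j)=1$. Rescaling components preserves deficiencies, distances and numbers of atoms.

**Step 1: $\delta_{5g}(\ell^\circ)\le3/L$.** Let $\ell^\circ(x)=1$, and let $y_w$ be the value of the integrand at $o_w$. Then $\sum_wy_w\le1$. For a node $v$, let $y_v$ be the largest $y_w$ among the leaves below $v$, and charge $v$ to a leaf attaining it. Each leaf is charged at most once per depth.

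Keep a maximizing component for each $o_w$, and keep all components $F_v$. These are at most $3g$ components. For each node $v$ of depth $i$ with $y_v>K^{1-i}$, also keep a maximizing component for each of the $g_i=gK^{1-i}$ points of $F_v$. By a geometric sum, the nodes charged to $w$ cost at most $2gy_w$ components. So at most $5g$ components are kept.

Each remaining node causes a loss of at most $y_v/L$. The nodes with $y_v\le K^{-i-1}$ lose at most $1/K\le1/L$ in total. The nodes with $K^{-i-1}<y_v\le K^{1-i}$ lose at most $2/L$, since at most two of them are charged to each leaf.

**Step 2: an accurate model needs $Kg/2$ atoms.** Let $h(x)=\sum_{a=1}^J\max_jx_jA_{aj}$ with $A_{aj}\ge0$, and suppose $D(h,\ell^\circ)\le\epsilon$ for a small absolute constant $\epsilon$. Let $m'$ be counting measure times Lebesgue measure, and set $E_j'=\{(a,u):0<u<A_{aj}\}$. Then $h(\mathbf 1_B)=m'(\bigcup_{j\in B}E_j')$.

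Fix a leaf $w$, and let $v_i$ be the node of depth $i$ on its path. We use the following sets:

- $O'$ is the set $E'_j$ of the component $\{o_w\}$;
- $F_i'$ is the set $E_j'$ of the component $F_{v_i}$;
- $P_i'$ is the union of the sets $E'_j$ of the components $\{o_w,p\}$ with $p\in F_{v_i}$.

Let $m'_w$ be the restriction of $m'$ to the complement of $O'$. For $I\subseteq\{1,\dots,L\}$, write $F'_I$ and $P'_I$ for the unions over $i\in I$. Comparison with $\ell^\circ$ shows that each of $F_I'$, $P_I'$ and $F_I'\cup P_I'$ has $m_w'$-measure $|I|/L+O(\epsilon)$. In particular, $m'_w(F'_I\setminus P'_I)=O(\epsilon)$.

Choose $I$ uniformly at random. A point in exactly one of the $P_i'$ lies in $P'_I$ with probability $1/2$. A point in two or more does so with probability at least $3/4$. So the points of the second kind have $m'_w$-measure $O(\epsilon)$. Any other point of $\bigcup_i(F_i'\setminus P_i')$ lies in $F_I'\setminus P_I'$ with probability at least $1/4$. Hence that union also has measure $O(\epsilon)$, and
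$$
m_w'\Big(\bigcup_i(F_i'\cap P_i')\Big)\ge1-O(\epsilon). \tag{A.6}
$$

At each depth $i$, assign every atom $a$ to a node $v$ that maximizes $A_{a,F_v}$. The sets $F_v$ of depth $i$ are disjoint, so
$$
\sum_vm'(E'_{F_v})-m'\Big(\bigcup_vE'_{F_v}\Big)=O(\epsilon K^i/L).
$$
The left side is the total mass that the sets $E'_{F_v}$ have on atoms not assigned to $v$.

Now let the leaf $w$ be uniformly random. On average, $v_i$ is assigned $J/K^i$ atoms, and $F_i'$ has mass $O(\epsilon/L)$ on the other atoms. For each $i$ and each atom assigned to $v_i$, select a component $\{o_w,p\}$ with $p\in F_{v_i}$ that has the largest entry on that atom. Let $B$ consist of these components and $\{o_w\}$. The selected components cover $P_i'$ on the atoms assigned to $v_i$. By (A.6),
$$
\mathbb E\,h(\mathbf 1_B)\ge2-O(\epsilon),\qquad\text{whereas}\qquad\mathbb E\,\ell^\circ(\mathbf 1_B)\le1+\sum_{i=1}^L\frac{J}{K^iLg_i}=1+\frac J{Kg}.
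$$
For $\epsilon$ small enough, this forces $J\ge Kg/2$.

**Step 3: conclusion.** Suppose $h\in\mathcal M_s$ and $D(h,\ell_L)\le\epsilon/2$. Then $\delta_s(h)=0$. Rescale the components of $h$ and apply Theorem 3.2, with $s$ in place of $g$, with $L'=\lceil\log(2s)\rceil$ in place of $L$, and with $\sigma=c/L'^2$. This gives a model within $\epsilon/2$ of $h$ that has at most $Cs\log^{18}(2s)\log d$ atoms. By Step 2, this number is at least $Kg/2$. Hence $s\ge2^Lg/(CL^{38})$.

Take $k_L=gL^4$ and $n=k_L^2$, and sample from the extreme value copula of $\ell_L$. Then $\log k_L$ and $\log(nd)$ are both of order $L^2$. The lower bound on $s_c(\ell_L)$ follows. Consistency follows from Theorem 3.1 with $s=5g$, Step 1 and Lemma 2.3(c). ∎

### A.3. Proofs of Section 4

#### A.3.1. Proof of Theorem 4.3

We work on the event of Theorem 3.1 and write $E_k=D(\hat\ell_k,\ell)$. Fix $k$. For $k'\le k$, (4.1) and the monotonicity of $b$ give
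$$
D(\hat\ell_{k'},\hat\ell_k)-C_0\hat r_{k'}\le C_0b_k+E_k .
$$
Therefore
$$
\hat r_{\hat k}\le\mathrm{REIC}(\hat k)\le\mathrm{REIC}(k)\le C(\hat r_k+b_k).
$$
If $\hat k\le k$, then $E_{\hat k}\le C_0(\hat r_{\hat k}+b_k)$ by (4.1). If $\hat k>k$, the definition of $\mathrm{REIC}(\hat k)$ gives $E_{\hat k}\le\mathrm{REIC}(\hat k)+C_0\hat r_k+E_k$. In both cases,
$$
E_{\hat k}+\hat r_{\hat k}\le C(\hat r_k+b_k).
$$
For every $s$, the triangle inequality and Theorem 3.1 give
$$
\hat r_k\le a_s(\ell)+E_k+p_{k,s}\le C\big(a_s(\ell)+p_{k,s}+b_k\big).
$$
Hence $E_{\hat k}+\hat r_{\hat k}\le\Delta_n$, which proves (a). Part (b) follows from $|a_s(\hat\ell_{\hat k})-a_s(\ell)|\le E_{\hat k}$. ∎

#### A.3.2. Proof of Proposition 4.5

For the upper bound we may assume $s\log(nd)\le n$. It then follows from Theorem 4.3 with
$$
k=\big\lfloor\tfrac n4\,(s\log(nd)/n)^{1/(2\rho+1)}\big\rfloor .
$$

For the lower bound, put
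$$
m=\lfloor(s-1)/3\rfloor\ge s/6,\qquad\epsilon=\tfrac14(m/n)^{\rho/(2\rho+1)},\qquad v_0=\epsilon^{1/\rho}.
$$
We construct the first $2m$ components and let the others be copies of the first. For $\omega\in\{0,1\}^m$ and $u\in(0,1/2)$, let $t_i(u)=1/2+\epsilon\omega_i\mathbb 1\{u\le v_0\}$. Consider $3m+1$ types, each consisting of a set and a density on $(0,1/2)$:

- the set $\{1,\dots,2m\}$, with density $1-1/(2m)$;
- for each $i$, the set $\{2i-1,2i\}$, with density $t_i(u)/(2m)$;
- for each $i$, the sets $\{2i-1\}$ and $\{2i\}$, each with density $(1-t_i(u))/(2m)$.

These densities have total mass at most $7/8$. Draw a type and a value $u$ according to them, and use the empty set with the remaining probability. Put $U_j=u$ for $j$ in the chosen set. Give all other $U_j$ a common independent value that is uniform on $(1/2,1)$. Then each $U_j$ is uniform on $(0,1)$, and we take $X=\mathbf 1-U$.

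The spectral measure sits on the barycenters of the faces given by the types, so $s^*\le3m+1\le s$. With $\ell_0$ denoting the stable tail dependence function for $\omega=0$,
$$
\ell_\omega(x)=\ell_0(x)-\frac\epsilon{2m}\sum_i\omega_i\min(x_{2i-1},x_{2i}).
$$
For $\|x\|_\infty\le1/2$, the function $Q$ is given by the same formula with $\min(x_{2i-1},x_{2i},v_0)$ in place of the minimum. Hence $b(v)\le\epsilon\mathbb 1\{v>v_0\}\le v^\rho$ for $v\le1/2$. So all these laws belong to $\mathcal P(d,s,\rho)$.

Suppose $\omega$ and $\omega'$ differ in $r$ places. In at least $r/2$ of them the difference has the same sign. Evaluating at the indicator of the corresponding pairs, where both functions are at most 2, gives $D(\ell_\omega,\ell_{\omega'})\ge\epsilon r/(8m)$.

Changing one $\omega_i$ changes three densities by $\epsilon/(2m)$ on an interval of length at most $v_0$, and these densities are at least $1/(8m)$. It changes the probability of the empty set, which is at least $1/8$, by at most $\epsilon v_0/(2m)$. The $\chi^2$-divergence for one observation is therefore at most $8v_0\epsilon^2/m$. The Kullback–Leibler divergence for the sample is at most $8nv_0\epsilon^2/m\le1/2$.

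Given an estimator $\check\ell$, let $\hat\omega$ minimize $D(\check\ell,\ell_{\hat\omega})$. Then $D(\ell_{\hat\omega},\ell_\omega)\le2D(\check\ell,\ell_\omega)$. By (T5), $\mathbb E\,D(\check\ell,\ell_\omega)\ge\epsilon/64$ for some $\omega$. ∎
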